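# A Short Corrected Analysis of Random Elemental Fits for the LTS Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least trimmed squares (LTS) estimator fits a hyperplane to $n$ points in $\mathbb{R}^d$ by minimizing the sum of the $h$ smallest squared residuals. The main theorem of a 2013 draft of Mount, Netanyahu, Piatko, Silverman, and Wu asserts that on a $(\gamma,\lambda)$-well conditioned set in general position, a few random elemental fits approximate this sum within a factor of $1+\sqrt2\,\gamma\lambda$. We show that this is false as stated. Under the same hypotheses and with the same order of trials, we give a short proof of the factor $1+9\gamma^2\lambda^2$, which is optimal up to the constant.

If the cost is read as a root mean square, as in the draft's proof, our factor is at most $1+3\gamma\lambda$. For that reading we do not reach the constant $\sqrt2$. We show that it fails for regression without intercept, and we leave it open with intercept. We also give a short proof, at full strength, of the draft's other theorem, that the interval LTS problem is solvable in $O(n\log n)$ time.

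**Keywords:** Robust estimation, least trimmed squares, elemental fits, condition number, approximation algorithms

## 1 Introduction

The input to linear regression with intercept is a set $P$ of $n$ points $p_j=(x_{j,1},\dots,x_{j,d-1},y_j)\in\mathbb{R}^d$. Write $\boldsymbol x_j$ for the column vector $(x_{j,1},\dots,x_{j,d-1},1)^{T}$. A hyperplane is given by a row vector $\boldsymbol\beta\in\mathbb{R}^d$, and its $j$th *residual* is $r_j(\boldsymbol\beta)=y_j-\boldsymbol\beta\boldsymbol x_j$. For a trimming parameter $h\le n$, the *LTS cost* $\Delta_{\boldsymbol\beta}(P,h)$ is the sum of the $h$ smallest squared residuals. Rousseeuw's *LTS estimator* [6] minimizes this cost, and $\Delta(P,h)$ denotes the minimum.

Exact algorithms are known in the plane [2] and in any fixed dimension [4], but their running times grow quickly with $d$. The usual choice in practice is the Fast-LTS heuristic of Rousseeuw and Van Driessen [8]. It starts from *elemental fits*, that is, hyperplanes through $d$ randomly chosen points. Rousseeuw and Leroy [7] count the trials needed to draw a sample free of outliers, but such a sample may still give a poor fit. Dereziński and Warmuth [1] showed that sampling $d$-subsets in proportion to their squared determinants gives expected least squares cost at most $d+1$ times the optimum. Applying this to LTS would mean sampling from the unknown inliers.

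The closest work to ours is that of Mount *et al.* [3], who analyzed uniform sampling in terms of two condition parameters $\gamma$ and $\lambda$, defined in Section 2. Their Theorem 1 asserts that if $h=\lceil qn\rceil$, then with probability at least $1-\delta$, one of $O(\ln(1/\delta)/q^d)$ random elemental fits satisfies

$$\Delta_{\boldsymbol\beta'}(P,h)\;\le\;(1+\sqrt2\,\gamma\lambda)\,\Delta(P,h).\tag{1}$$

There are three difficulties with its proof.

- The cost is defined as a sum of squares, but is treated in the proof as a root mean square.
- A sum of $d$ squared residuals, each at most the median, is bounded by one copy of the median.
- The probabilities of three events are multiplied, although the events need not be independent. One has probability about $2^{-d}$, and nothing shows that it meets the others.

These remarks concern the draft [3]. We make no claim about the wording of the later journal version [5].

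In Section 2 we prove (1) with the corrected factor $1+9\gamma^2\lambda^2$, under the hypotheses of [3]. We keep their idea of bounding the error of a fit through the inverse of the sample matrix, and replace their probabilistic analysis by one application of Markov's inequality. In Section 3 we show that (1) is false, and that the order $\gamma^2\lambda^2$ cannot be improved.

The proof in [3] aims at a weaker statement than (1), namely

$$\sqrt{\Delta_{\boldsymbol\beta'}(P,h)}\;\le\;(1+\sqrt2\,\gamma\lambda)\sqrt{\Delta(P,h)}.\tag{2}$$

**We fall short of (2) by a constant:** we prove it with $3$, or any constant greater than $2\sqrt2$, in place of $\sqrt2$. Section 3 shows that (2) is false if the $\boldsymbol x_j$ may be arbitrary vectors. Any proof of (2) must therefore use the fact that their last coordinate is $1$, which the argument of [3] never does.

Finally, in Section 4 we reprove Theorem 2 of [3], which supplies the lower bounds for their branch-and-bound algorithm.

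## 2 Elemental Fits on Well-Conditioned Sets

Let $d\le h\le n$. As in [3], we assume *general position*, meaning that any $d$ of the vectors $\boldsymbol x_j$ are linearly independent. For a set $E$ of $d$ indices, let $X_E$ be the matrix with columns $\boldsymbol x_j$, $j\in E$, and let $\boldsymbol y_E$ be the row vector of the corresponding $y_j$. The elemental fit of $E$ is $\boldsymbol y_EX_E^{-1}$. It is a *random* elemental fit if $E$ is chosen uniformly.

We use the Euclidean norm for vectors and the Frobenius norm for matrices, and set $\kappa(X)=\|X\|\,\|X^{-1}\|$. A *median* of a list is any number such that at least half of the entries are no larger and at least half are no smaller.

Fix an optimal hyperplane $\boldsymbol\beta^*$. Let $H$ index its $h$ smallest squared residuals (the *inliers*), and let $\mathcal E(H)$ be the family of $d$-subsets of $H$. Put $m=\operatorname{med}_{j\in H}\|\boldsymbol x_j\|^2$. Following [3], $P$ is *$(\gamma,\lambda)$-well conditioned* if

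$$\text{(i)}\ \ \operatorname*{med}_{E\in\mathcal E(H)}\kappa(X_E)\le\gamma,\qquad\qquad\text{(ii)}\ \ \sum_{j\in H}\|\boldsymbol x_j\|^2\le\lambda^2hm.$$

**Theorem 1** *Let $P$ be a $(\gamma,\lambda)$-well conditioned set of $n$ points in general position in $\mathbb{R}^d$, and let $h=\lceil qn\rceil\ge d$, where $0<q\le1$. For $0<\delta<1$, take $\lceil K\ln(1/\delta)/q^d\rceil$ independent random elemental fits, where $K=72$ if $h\ge d^2$ and $K=36e^d$ otherwise. With probability at least $1-\delta$, one of them, $\boldsymbol\beta'$, satisfies*

$$\Delta_{\boldsymbol\beta'}(P,h)\;\le\;(1+9\gamma^2\lambda^2)\,\Delta(P,h),$$

*and hence $\sqrt{\Delta_{\boldsymbol\beta'}(P,h)}\le(1+3\gamma\lambda)\sqrt{\Delta(P,h)}$.*

The theorem rests on the following bound for a single sample of inliers.

**Lemma 1** *Let $P$ be as in Theorem 1, let $C>8$, and let $\boldsymbol\beta'$ be the elemental fit of a uniformly random $E\in\mathcal E(H)$. With probability at least $1/4-2/C$,*

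$$\Delta_{\boldsymbol\beta'}(P,h)\;\le\;(1+C\gamma^2\lambda^2)\,\Delta(P,h).$$

To deduce Theorem 1, note that a random $d$-subset of $P$ consists of inliers with probability

$$\prod_{i=0}^{d-1}\frac{h-i}{n-i}\;\ge\;q^d\prod_{i=0}^{d-1}\Big(1-\frac ih\Big).$$

The last product is always at least $d!/d^d\ge e^{-d}$. When $h\ge d^2$, it is at least $1-\binom d2/h\ge1/2$. By Lemma 1 with $C=9$, each trial therefore succeeds with probability at least $q^d/K$. All $s$ trials fail with probability at most $\exp(-sq^d/K)$, which is at most $\delta$ for the stated number of trials. Any other $C>8$ changes only the value of $K$.

**Proof of Lemma 1:** Write $\Delta^*=\Delta(P,h)$ and $r_j=r_j(\boldsymbol\beta^*)$, and let $\boldsymbol r_E$ be the row vector $(r_j)_{j\in E}$. Then $\boldsymbol\beta'-\boldsymbol\beta^*=\boldsymbol r_EX_E^{-1}$. If $\Delta^*=0$, this gives $\boldsymbol\beta'=\boldsymbol\beta^*$, so assume $\Delta^*>0$.

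Every $\boldsymbol\beta$ satisfies $\sum_{j\in H}r_j(\boldsymbol\beta)^2\ge\Delta_{\boldsymbol\beta}(P,h)\ge\Delta^*$. Thus $\boldsymbol\beta^*$ is the ordinary least squares fit of the inliers, and $\sum_{j\in H}r_j\boldsymbol x_j=0$. Using this, the Cauchy–Schwarz inequality, and (ii), we get

$$\begin{aligned}\Delta_{\boldsymbol\beta'}(P,h)\;\le\;\sum_{j\in H}r_j(\boldsymbol\beta')^2\;&=\;\Delta^*+\sum_{j\in H}\big(\boldsymbol r_EX_E^{-1}\boldsymbol x_j\big)^2\\&\le\;\Delta^*+\lambda^2hm\,\|\boldsymbol r_E\|^2\,\|X_E^{-1}\|^2.\end{aligned}\tag{3}$$

Call an index $j\in H$ *short* if $\|\boldsymbol x_j\|^2<m$. Let $\rho$ be the fraction of the $\binom d2$ pairs in $E$ whose members are both short. At most half of $H$ is short, so $\mathbb E[\rho]\le1/4$. Every other pair has $\|\boldsymbol x_i\|^2+\|\boldsymbol x_j\|^2\ge m$, and each index of $E$ lies in $d-1$ pairs. Summing over pairs gives

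$$\|X_E\|^2\;\ge\;(1-\rho)\,dm/2.\tag{4}$$

(If $d=1$, then $\|X_E\|^2=m=1$, and we take $\rho=0$.)

Since $\mathbb E\|\boldsymbol r_E\|^2=d\Delta^*/h$, the nonnegative random variable

$$Y\;=\;\rho+\frac{2h\,\|\boldsymbol r_E\|^2}{Cd\,\Delta^*}$$

has mean at most $1/4+2/C$. By Markov's inequality, (i), and a union bound, with probability at least $1/4-2/C$ we have both $Y<1$ and $\kappa(X_E)\le\gamma$. The first of these and (4) give

$$hm\,\|\boldsymbol r_E\|^2\;\le\;C\Delta^*(1-\rho)\,dm/2\;\le\;C\Delta^*\|X_E\|^2.$$

The last term of (3) is then at most $C\lambda^2\kappa(X_E)^2\Delta^*\le C\gamma^2\lambda^2\Delta^*$. □

## 3 Limits on the Approximation Factor

Both examples in this section have $d=2$ and $h=n$, so every point is an inlier. In each, nearly all the points agree on a fit that a distant point makes expensive. We use the identity $\kappa(X)=\|X\|^2/|\det X|$ for $2\times2$ matrices.

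**Theorem 2** *For all $\gamma\ge8$, $\lambda\ge2$, and sufficiently large $n$, there is a $(\gamma,\lambda)$-well conditioned planar set $P$ of $n$ points in general position, with $h=n$, on which a random elemental fit satisfies*

$$\Delta_{\boldsymbol\beta'}(P,h)\;\ge\;\frac{\gamma^2\lambda^2}{128}\,\Delta(P,h)\;>\;0$$

*with probability at least $1-4/n$.*

**Proof:** Let $\varepsilon=8/\gamma\le1$ and $L=\lambda\sqrt n/2$. Take $n-2$ *near* points $(t,t)$, with $t$ equally spaced in $[-\varepsilon,\varepsilon]$, and two *far* points $(\pm L,0)$. The abscissae are distinct, so the set is in general position.

Two near points with abscissae $s$ and $t$ have condition number $(2+s^2+t^2)/|s-t|$. This is at most $\gamma$ when $|s-t|\ge\varepsilon/2$. The fraction of such pairs tends to $9/16$, so (i) holds for large $n$. Condition (ii) holds because $m\ge1$ and $\sum_j\|\boldsymbol x_j\|^2\le2n+2L^2\le\lambda^2n$.

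The line $y=0$ shows that $\Delta(P,h)\le n\varepsilon^2=64n/\gamma^2$. The optimum is positive because the points are not all collinear. With probability at least $1-4/n$, both sampled points are near. The fit is then $y=x$, whose cost is $2L^2=\lambda^2n/2$. □

When $\gamma\lambda\ge200$, we have $\gamma^2\lambda^2/128>1+\sqrt2\,\gamma\lambda$. On these sets, $\Omega(n)$ trials are needed to attain (1) with constant probability. This refutes Theorem 1 of [3] as stated.

The second example concerns (2). For regression *without intercept*, we keep all the definitions but let the $\boldsymbol x_j$ be arbitrary vectors.

**Theorem 3** *For regression without intercept, there are arbitrarily large inputs in general position, with $d=2$ and $h=n$, that are $(10.3,\,14.2)$-well conditioned and on which a random elemental fit violates (2) with probability at least $1-2/n$.*

**Proof:** Let $n=5N+1$, with $N$ large. Form three clusters: $3N$ vectors at $(1,0)$, $N$ at $(0.1,0.1)$, and $N$ at $(-0.1,0.1)$. Add one far vector $(0,\sqrt{1000N})$. Perturb the clustered vectors into general position, slightly enough to preserve the strict inequalities below. Let $y_j$ be the second coordinate of $\boldsymbol x_j$ for clustered vectors, and $0$ for the far vector.

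Before perturbation, two vectors from different clusters have condition number $10.2$ or $2$. The fraction of such pairs tends to $14/25$, so (i) holds with $\gamma=10.3$. The median squared norm is $1$ and the mean squared norm is below $201<14.2^2$, so (ii) holds with $\lambda=14.2$.

The fit $\boldsymbol\beta=(0,0)$ has cost $N/50$ before perturbation, and no fit has cost zero. With probability $1-2/n$, both sampled vectors are clustered. The fit is then $(0,1)$, whose cost is $1000N$. The square root of the ratio of its cost to the optimum exceeds $223$, whereas $1+\sqrt2\,\gamma\lambda<208$. □

## 4 Solving the Interval LTS Problem

Let $B$ be a collection of $n$ closed, bounded intervals on the real line, and let $1\le h\le n$. For real $b$, let $\Delta_b(B,h)$ be the sum of the squared distances from $b$ to its $h$ closest intervals. The *interval LTS problem* is to minimize $\Delta_b(B,h)$ over $b$.

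When the intervals are points, the classical solution slides a window of $h$ consecutive points and maintains running sums [7]. Mount *et al.* [3] extend this by building windows from the separately sorted left and right endpoints. They then use an exchange argument and track the minimizer of each window. We borrow the separate sorting, but use it to write the whole function $\Delta_b(B,h)$ explicitly. Endpoints are allowed to coincide.

Let $\ell_1\le\dots\le\ell_n$ be the left endpoints and $u_1\le\dots\le u_n$ the right endpoints. Then $\ell_j\le u_j$, since at least $j$ intervals end, and therefore begin, at or before $u_j$. The distance from $b$ to $[\ell_j,u_j]$ is

$$D_j(b)=\max(\ell_j-b,\;b-u_j,\;0).$$

Define $t_j=(u_j+\ell_{j+h})/2$ for $1\le j\le n-h$. Set $t_j=-\infty$ for $j\le0$ and $t_j=+\infty$ for $j>n-h$. For points, these midpoints are the familiar breakpoints of the order-$h$ Voronoi diagram on a line.

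**Lemma 2** *For every real $b$,*

$$\Delta_b(B,h)\;=\;\sum_{j=1}^n g_j(b),\qquad\text{where}\quad g_j(b)=\begin{cases}D_j(b)^2&\text{if }t_{j-h}\le b<t_j,\\0&\text{otherwise.}\end{cases}$$

**Proof:** The nonzero distances from $b$ to the intervals of $B$ are exactly the positive numbers among the values $\ell_j-b$ and $b-u_j$. They do not depend on how the endpoints are paired, so we may replace $B$ by the intervals $[\ell_j,u_j]$.

The $t_j$ are nondecreasing, so there is a unique $i$ with $t_{i-1}\le b<t_i$. The condition $t_{j-h}\le b<t_j$ holds exactly for the $h$ indices $i\le j\le i+h-1$. Fix such a $j$, and let $k$ be an index outside this range.

If $k\ge i+h$, then $\ell_j-b\le\ell_k-b$. Also, since $b<t_i$,

$$b-u_j\;\le\;b-u_i\;\le\;\ell_{i+h}-b\;\le\;\ell_k-b.$$

If $k\le i-1$, then $b-u_j\le b-u_k$. Also, since $b\ge t_{i-1}$,

$$\ell_j-b\;\le\;\ell_{i+h-1}-b\;\le\;b-u_{i-1}\;\le\;b-u_k.$$

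In both cases $D_j(b)\le D_k(b)$, so the range consists of $h$ closest intervals. □

Each $g_j$ is piecewise quadratic. Its breakpoints are among $t_{j-h},\ell_j,u_j,t_j$, and each piece is $0$, $(b-\ell_j)^2$, or $(b-u_j)^2$. This gives the following algorithm.

1. Sort the endpoints and compute the $t_j$.
2. Sort the at most $4n$ finite breakpoints of the $g_j$. Record with each the change it causes in the three coefficients of $g_j$.
3. Starting from the sum of the leftmost pieces, sweep from left to right and update the three coefficients of $\sum_jg_j$. On each segment between consecutive distinct breakpoints, and on the two unbounded rays, minimize the current quadratic over the closure. Return the best value and its location.

Passing to closures is valid because $\Delta_b(B,h)$ is continuous in $b$. Each quadratic is either zero or has a positive leading coefficient, so its minimum is attained and is found in constant time. Sorting dominates the running time, and we obtain Theorem 2 of [3].

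**Theorem 4** *The interval LTS problem for $n$ intervals and any trimming parameter $1\le h\le n$ can be solved with $O(n\log n)$ arithmetic operations and comparisons.*

## 5 Concluding Remarks

For fixed $d$ and $q$, a number of random elemental fits independent of $n$ guarantees the factor $1+O(\gamma^2\lambda^2)$ on well-conditioned sets in general position. Theorem 2 shows that this order is the best possible, already in the plane. For the root mean square cost, the constant multiplying $\gamma\lambda$ can be any number greater than $2\sqrt2$, and without intercept it cannot be $\sqrt2$. Whether the intercept suffices to bring it down to $\sqrt2$ is left open.
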